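# A Riemannian Bernstein–von Mises Theorem for Severely Ill-Posed Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian Laplace Approximation with the Fisher metric moves Gaussian samples along geodesics. It is known to be exact for posteriors that are Gaussian in the limit or after a suitable reparameterization, but this does not explain its accuracy where Gaussian approximations break down. We prove a non-asymptotic total variation bound for the method in inverse problems with a Gaussian prior, whose forward map is a well-posed nonlinearity followed by a linear smoothing operator. The bound depends on an effective dimension and on the resolution of the experiment, but not on the number of parameters or the condition number of the operator. Consequently the posterior is asymptotically a wrapped Gaussian even in exponentially ill-posed problems, including the backward heat problem with a log-Gaussian prior and the inverse Robin problem. Corrections of finite order cannot achieve this. We give problems covered by the theorem in which every Gaussian, and even every polynomial transformation of a Gaussian of bounded degree, has total variation error tending to one.

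## 1 INTRODUCTION

The Laplace Approximation (LA) replaces a posterior by a Gaussian at its mode, and its error is by now well understood (Schillings et al., 2020; Helin and Kretschmann, 2022; Kasprzak et al., 2025). The sharpest bounds depend only on an effective dimension (Katsevich and Spokoiny, 2025). The error can be reduced further by skew-symmetric corrections (Durante et al., 2024) or by polynomial transport maps of any fixed order (Katsevich and Katsevich, 2026). All these results rest on a Taylor expansion of the log-posterior, as do Bernstein–von Mises theorems for nonlinear inverse problems (Lu, 2017; Nickl, 2020).

Ill-posed problems need not admit such an expansion. The data fix some features of the unknown up to the noise level $\sigma$, while others may remain uncertain on the scale of a power of $1/\log(1/\sigma)$. A nonlinear coupling between the two then bends the posterior by far more than its thickness.

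The Riemannian LA of Bergamin et al. (2023) was designed for bent posteriors. Yu et al. (2024) equipped it with the Fisher metric and called the result RLA-F. They proved exactness for Gaussian limits and, under an invariant prior, for diffeomorphic images of Gaussians. They also found it close to MCMC in a neural network problem where the Euclidean LA (ELA) fails. Since then, Da Costa et al. (2025) have shown that every smooth positive density is a wrapped Gaussian for some metric built from an exact transport map. For the Fisher metric, David (2026) has proved positive approximation gaps in non-identifiable models. It has remained open whether RLA-F can recover high-dimensional posteriors, under ordinary priors, that perturbative methods cannot.

We show that it can. For forward maps $K\Phi(\theta)$, with $K$ linear and $\Phi$ nonlinear but well-posed, the error of RLA-F obeys the bound expected of a *well-posed* problem with the same resolution, however ill-conditioned $K$ is (Theorems 1 and 2). This gives convergence in total variation for the whole posterior under a fixed Gaussian process prior (Corollary 1). No polynomial transport of bounded degree has this property (Theorem 3). The algorithm is unchanged and does not need to know the factorization.

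Several earlier ideas lie behind the result. Bates and Watts (1980) separated parameter-effects curvature from intrinsic curvature. Transtrum et al. (2011) observed that the former dominates in ill-conditioned models and that geodesic coordinates can remove it. The same geometry underlies the samplers of Bardsley et al. (2014) and Frank et al. (2021). The factorization is a form of the range invariance condition of regularization theory (Kaltenbacher, 2024). Our contribution is to control the density of the wrapped Gaussian, including the Jacobian of the exponential map, uniformly in dimension and conditioning.

## 2 PRELIMINARIES

### 2.1 Model

Let $H$ be a real Hilbert space with norm $\|\cdot\|$ and orthonormal basis $(e_j)$. Let $V\subset H$ be a continuously embedded Banach space containing every $e_j$. The main case is $H=L^2$, with $V$ the continuous functions.

The parameter space is $\Theta=\operatorname{span}(e_1,\dots,e_D)$, with $D$ arbitrarily large. The prior is $\Pi=\mathcal N(0,\Lambda^{-2})$, where $\Lambda e_j=\lambda_je_j$ and $\lambda_j>0$. We observe
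$$Y=K\Phi(\theta)+W .$$
Here $\Phi:V\to H$ is $C^4$, $K$ is a Hilbert–Schmidt operator from $H$ to a data space, and $W$ is Gaussian white noise. The noise level is absorbed in $K$. With $y=K^*Y\in H$, the posterior is $\pi\propto e^{-U}$, where
$$U(\theta)=\tfrac12\|K\Phi(\theta)\|^2-\langle y,\Phi(\theta)\rangle+\tfrac12\|\Lambda\theta\|^2 .$$

### 2.2 Riemannian LA with the Fisher metric

The metric of Yu et al. (2024) adds the prior precision to the Fisher information:
$$G_\theta(h,h)=\|K\Phi'(\theta)h\|^2+\|\Lambda h\|^2 .$$
It dominates a constant metric and is therefore complete. Given a mode $\hat\theta$, RLA-F is the distribution $q$ of
$$\operatorname{Exp}_{\hat\theta}(v),\qquad v\sim\gamma:=\mathcal N(0,G_{\hat\theta}^{-1}).$$
This is the variant with Euclidean MAP and Fisher precision, which they used for neural networks.

## 3 ACCURACY OF RIEMANNIAN LA

### 3.1 Assumptions

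Fix $C_0\ge1$ and $M\in[2,\infty]$, and let $B_M=\{\theta\in V:\|\theta\|_V\le M\}$. The first assumption says that the data dominate the prior on the first $k$ coordinates, and the prior dominates on the rest.

**Assumption 1.** *There is a diagonal operator $\bar Ke_j=\kappa_je_j$, $\kappa_j\ge0$, with $C_0^{-1}\|\bar Ku\|\le\|Ku\|\le C_0\|\bar Ku\|$ on $H$. For some $1\le k\le D$ and $\lambda>0$,*
$$\lambda_j\le\lambda\le\kappa_j\quad(j\le k),\qquad \kappa_j\le\lambda\le\lambda_j\quad(j>k).$$

There is no upper bound on $\kappa_1,\dots,\kappa_k$. Let $P$ be the orthogonal projection onto $\Theta_k=\operatorname{span}(e_1,\dots,e_k)$, and let $P^\perp=I-P$.

**Assumption 2.** *For $\theta,\tilde\theta\in B_M$, $1\le j\le4$ and $h^1,\dots,h^j\in V$,*
$$\|\Phi^{(j)}(\theta)[h^1,\dots,h^j]\|\le C_0\|h^1\|\prod_{i=2}^j\|h^i\|_V,\tag{1}$$
$$\|\theta-\tilde\theta\|\le C_0\big(\|P(\Phi(\theta)-\Phi(\tilde\theta))\|+\|P^\perp(\theta-\tilde\theta)\|\big).\tag{2}$$

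Define the effective dimension $p$ and the resolution $\varepsilon$ by
$$p=k+\sum_{k<j\le D}\frac{\lambda^2}{\lambda_j^2}+\sum_{j>k}\frac{\kappa_j^2}{\lambda^2},\qquad \varepsilon^2=\mathbb E\|\zeta\|_V^2,\qquad \zeta=\sum_{j\le D}\frac{g_je_j}{\max(\lambda,\lambda_j)},$$
where the $g_j$ are independent standard normals. Write $\pi_M=\pi(\cdot\mid B_M)$, so that $\pi_\infty=\pi$.

### 3.2 Error bounds

The first result holds for every data set. Proofs are in Section 8 of the Supplement.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\hat\theta\in\Theta$ be a stationary point of $U$ with $\|\hat\theta\|_V\le M-1$, and let $\hat\mu=K^*K\Phi(\hat\theta)-y$. For every $R\ge\sqrt p+\|\hat\mu\|/\lambda$,*
$$\operatorname{TV}(\pi_M,q)\le C\big(\varepsilon R+e^{-R^2}\big),$$
*where $C$ depends only on $C_0$.*

For data from the model, the residual $\hat\mu$ can be eliminated. Put
$$b(\theta_0)=\|\Lambda P\theta_0\|+\max\big(\lambda\|P^\perp\theta_0\|,\ \|P^\perp\theta_0\|_V/\varepsilon\big),\qquad \bar p=p+\log(1+1/\varepsilon).$$

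**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\hat\theta$ be a measurable minimizer of $U$ over $\Theta\cap B_M$. If the data are generated by $\theta_0\in V$ with $\|\theta_0\|_V\le M-2$, then*
$$\mathbb E\operatorname{TV}(\pi_M,q)\le C\varepsilon\big(\sqrt{\bar p}+b(\theta_0)\big).$$
*If instead $\theta_0\sim\Pi$, then*
$$\mathbb E\operatorname{TV}(\pi,q)\le C\varepsilon\sqrt{\bar p}+2\,\Pi(\|\theta\|_V>M-2).$$
*The constant $C$ depends only on $C_0$.*

In the examples below, $\varepsilon\sqrt p$ is at most of order $p/\lambda$, up to a logarithm. This is the familiar rate $p/\sqrt n$ of a well-posed problem with $n=\lambda^2$ observations.

**Example.** The order $\varepsilon\sqrt p$ cannot be improved in general. Take the funnel
$$\Phi(\theta)=(\theta_1,e^{\theta_1}\theta_2,\dots,e^{\theta_1}\theta_D)$$
on $H=V=\mathbb R^D$, with $K=\lambda I$, $k=D$, $y=0$ and $M=2$, and let $\Lambda\to0$. Geodesics become straight lines in the coordinates $\Phi$, so $\theta_1\sim\mathcal N(0,\lambda^{-2})$ under $q$. Under $\pi$ we have $\theta_1\sim\mathcal N(-(D-1)\lambda^{-2},\lambda^{-2})$. For large $\lambda$ and $2\le D\le\lambda$, the error is thus at least a constant times $D/\lambda=\varepsilon\sqrt p$.

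### 3.3 Small-noise limit

Let $\mathbb T$ be the circle with normalized measure. Take $H=L^2(\mathbb T)$ and $V=C(\mathbb T)$, and let $(e_j)$ be the real Fourier basis, with $e_j$ of frequency $\lfloor j/2\rfloor$. Use the Matérn-type prior $\lambda_j=j^s$ with $s>1$.

Let $K=K_0/\sigma$ and $\|K_0u\|^2\asymp\sum_j\alpha_j^2u_j^2$, where $\alpha_j>0$ is nonincreasing and $\sum_{j\ge i}\alpha_j^2\lesssim i\alpha_i^2$. This allows $\alpha_j=j^{-\beta}$ for any $\beta>1/2$, as well as geometric or faster decay. Set
$$k=\max\{j:\sigma j^s\le\alpha_j\},$$
which tends to infinity as $\sigma\to0$.

**Corollary 1 (Riemannian Bernstein–von Mises theorem).** *The following hold as $\sigma\to0$, uniformly in $D\ge k$.*

*(a) Suppose Assumption 2 holds with $M=\infty$ and one constant for all large $k$. Let $\hat\theta$ be the MAP estimate. If $\theta_0$ is a fixed element of the Sobolev space $H^s$, or if $\theta_0\sim\Pi$, then*
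$$\mathbb E\operatorname{TV}(\pi,q)=O\big(k^{1-s}\sqrt{\log k}\big).$$

*(b) Suppose that for each finite $M$, Assumption 2 holds with a constant $C_0(M)$ for all large $k$. Let $\theta_0\sim\Pi$, and let $\hat\theta$ minimize $U$ over $\Theta\cap B_M$, where $M\to\infty$ slowly enough. Then $\mathbb E\operatorname{TV}(\pi,q)\to0$.*

## 4 APPLICATIONS

### 4.1 Deconvolution with a link function

Let $\Phi(\theta)=\phi\circ\theta$, with $\phi\in C^4$ and $\phi'>0$. Condition (1) is immediate on $B_M$. For (2) we use a monotonicity argument familiar from the recovery of distorted band-limited signals (Landau and Miranker, 1961).

Put $h=\theta-\tilde\theta$ and $u=\Phi(\theta)-\Phi(\tilde\theta)$. Then $u$ is $h$ times a function bounded between two positive constants, so
$$c\|h\|^2\le\langle u,h\rangle=\langle Pu,h\rangle+\langle u,P^\perp h\rangle\le C\|h\|\big(\|Pu\|+\|P^\perp h\|\big).\tag{3}$$
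Corollary 1(b) therefore covers every such link, including the log-Gaussian prior $\phi=\exp$. Part (a) applies if $\inf\phi'>0$ and $\phi',\dots,\phi^{(4)}$ are bounded. For the heat operator $K_0=e^{\Delta}$ we have $k\asymp\sqrt{\log(1/\sigma)}$.

### 4.2 Inverse Robin problem

Here a boundary coefficient on an inaccessible surface is recovered from measurements on an accessible one. Rasmussen et al. (2024) studied posterior consistency for problems of this type.

Let $w(x,z)$ be harmonic on $\mathbb T\times(0,1)$, with $w=1$ at $z=1$ and $\partial_zw=e^\theta w$ at $z=0$. We observe $\partial_zw(\cdot,1)$ in white noise of level $\sigma$.

Define $\Phi(\theta)=\partial_zw(\cdot,0)$. Separation of variables shows that the observed flux is $K_0\Phi(\theta)$ and that $w(\cdot,0)=1-\mathcal J\Phi(\theta)$. The operators $K_0$ and $\mathcal J$ are the Fourier multipliers $1/\cosh n$ and $\tanh(n)/n$, the latter equal to $1$ at $n=0$. Hence
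$$\Phi(\theta)=(e^{-\theta}+\mathcal J)^{-1}1 .$$

The operator $\mathcal J$ is positive, maps $H$ boundedly into $V$, and satisfies $\|\mathcal JP^\perp\|\le C/k$. On $B_M$, the inverse above is uniformly bounded on $H$ by positivity. It is also uniformly bounded on $V$, since $f=(e^{-\theta}+\mathcal J)^{-1}g$ satisfies $f=e^\theta(g-\mathcal Jf)$. Each derivative of $\Phi$ is a sum of products of this inverse and multiplication operators, applied to $1$. Estimating in $V$ until the factor containing $h^1$, and in $H$ from there on, gives (1).

For (2), take $h,u$ as in Section 4.1 and let $\tilde w$ be the solution for $\tilde\theta$. Then
$$(e^\theta-e^{\tilde\theta})\,\tilde w(\cdot,0)=u+e^\theta\mathcal Ju .$$
Comparison with $(1+e^Mz)/(1+e^M)$ gives $\tilde w\ge1/(1+e^M)$. Pairing with $h$ as in (3), and using $\|u\|\le C\|h\|$, yields
$$c\|h\|\le\|Pu\|+\|P^\perp h\|+\|h\|/k .$$
This is (2) for large $k$. Thus Corollary 1(b) applies, with $k\asymp\log(1/\sigma)$.

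### 4.3 Neural network regression

Let $f:\mathbb R^D\to\mathbb R^n$ collect the training outputs of a smooth network. Suppose that $f'$ is onto at some reference weights, placed at the origin, and take the prior $\mathcal N(0,\lambda^{-2}I)$.

Identify $\mathbb R^n$ with $\Theta_n=(\ker f'(0))^\perp$, and set $\Phi=f$ and $K=P/\sigma$. By the inverse function theorem, Assumption 2 holds with $M=3$ when $\|\cdot\|_V$ is a large multiple of the Euclidean norm.

For a fixed network and $\theta_0\sim\Pi$, Theorem 2 gives an error $O(\lambda^{-1}\sqrt{\log\lambda})$ as $\lambda\to\infty$, uniformly over all noise levels $0<\sigma\le1/\lambda$. Small-noise gaps of the kind found by David (2026) therefore close as the prior narrows, even though the network remains non-identifiable.

## 5 LIMITS OF PERTURBATIVE APPROXIMATIONS

Let $\mathcal P_m$ be the set of laws of $F(z)$, where $z$ is standard Gaussian in any finite dimension and $F$ is a $\Theta$-valued polynomial of degree at most $m$. The class $\mathcal P_1$ consists of all Gaussians. Any fixed-order map of Katsevich and Katsevich (2026), and any fixed Taylor truncation of the exponential map, gives a law in some fixed $\mathcal P_m$.

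We consider two nonlinearities.

1. A link $\Phi(\theta)=\phi\circ\theta$, with $\inf\phi'>0$, bounded derivatives of orders one to four, and $\phi=\exp$ on $[-1,1]$.
2. A shear $\Phi(\theta)=\theta+g(\ell(\theta))e_1$, where $\ell(\theta)=\sum_{j\ge2}\theta_j/j$, and $g$ is smooth with bounded derivatives and equals $1/(2+t)$ on $[-1,1]$.

Both satisfy Assumption 2 with $M=\infty$. For the shear, (2) follows by bounding first the unchanged coordinates $j\ge2$, and then the first coordinate.

**Theorem 3.** *In the setting of Section 3.3, let $K_0=e^\Delta$, $\theta_0=0$ and $D>k$. For the link let $m=1$, and for the shear let $1\le m=o(\sqrt{\log(1/\sigma)})$. In both cases, in probability as $\sigma\to0$,*
$$\operatorname{TV}(\pi,q)\to0\qquad\text{and}\qquad\inf_{\tilde q\in\mathcal P_m}\operatorname{TV}(\pi,\tilde q)\to1 .$$

The infimum is taken after seeing the data, so it covers variational fits as well as expansions at the mode. Skew-symmetric corrections also fail, because their densities are at most twice a Gaussian density.

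## 6 DISCUSSION AND CONCLUSIONS

**Main observation.** The Fisher geometry extends the Bernstein–von Mises phenomenon to posteriors that are asymptotically singular to every Gaussian. The Taylor coefficients of the log-posterior contain the large singular values of $K$. In the Christoffel symbols, and in their derivatives, these cancel against the inverse metric (Lemma 3).

**Limitations.** We assume Gaussian noise, exact integration of the geodesics, and an operator comparable to one that is diagonal in the prior basis. For $\phi=\exp$ and for the Robin problem, Corollary 1 is an average over the prior and uses a mode found in a large ball. For a fixed truth in those models, Theorem 2 controls the posterior restricted to that ball. We have not shown that $s>1$ is necessary. We make no claim for problems without the factorization, or for wide networks under their usual priors.

---

# Supplementary Materials

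## 7 CONTENTS

Section 8.1 collects elementary estimates. Section 8.2 proves Theorem 1 by localizing the posterior and pulling it back to the tangent space. Sections 8.3–8.5 prove Theorem 2, Corollary 1 and Theorem 3.

## 8 PROOFS

### 8.1 Notation and elementary estimates

In Sections 8.1–8.3, the positive constants $c,C$ depend only on $C_0$. Let $\bar\Lambda e_j=\max(\lambda,\lambda_j)e_j$, and define
$$|h|=\|\bar\Lambda h\|\quad(h\in\Theta),\qquad \|h\|_*=\max\big(\lambda\|h\|,\|h\|_V/\varepsilon\big)\quad(h\in V).$$

The vector $\zeta$ is standard Gaussian in $(\Theta,|\cdot|)$. If $|h|=1$, then $\zeta$ is a standard normal multiple of $h$ plus an independent centered vector. Jensen's inequality gives $\|h\|_V\le\varepsilon$. Hence
$$\|h\|_V/\varepsilon\le\|h\|_*\le|h|\ \text{ on }\Theta,\qquad \|h\|_*=\lambda\|h\|\ \text{ on }\Theta_k.\tag{4}$$

Let $X$ be a centered Gaussian on $\Theta$ whose precision form is at least $c|\cdot|^2$. Then $C\zeta$ has the law of $X$ plus an independent centered vector. We have $\lambda^2\mathbb E\|\zeta\|^2\le p$. So Jensen's inequality, (4) and Gaussian concentration give
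$$\mathbb E\|X\|_*^2\le Cp,\qquad \mathbb P(\|X\|_*>C\sqrt p+t)\le e^{-ct^2},\qquad \mathbb E\,e^{c\|X\|_V^2/\varepsilon^2}\le2.\tag{5}$$

Assumption 1 gives
$$\lambda\|Pu\|\le\|\bar KPu\|\le C\|Ku\|,\qquad\|KP^\perp\|\le C\lambda.\tag{6}$$
For $\theta,\tilde\theta\in\Theta\cap B_M$, put $h=\theta-\tilde\theta$ and $u=\Phi(\theta)-\Phi(\tilde\theta)$. From (1), (2), (6) and $|h|^2\le\lambda^2\|h\|^2+\|\Lambda h\|^2$,
$$\|u\|\le C\|h\|,\qquad |h|\le C(\|Ku\|+\|\Lambda h\|).\tag{7}$$
Differentiating (2) and (7) at interior points of $B_M$ yields
$$\|h\|\le C_0\big(\|P\Phi'(\theta)h\|+\|P^\perp h\|\big),\qquad |h|^2\le CG_\theta(h,h),\tag{8}$$
the first on $V$ and the second on $\Theta$. In particular, $P\Phi'(\theta)$ restricted to $\Theta_k$ is invertible, and both it and its inverse have norm at most $C_0$.

**Lemma 1.** *Let $\theta,x\in V$ satisfy $\|\theta\|_V\le M-1$ and $\varepsilon\|x\|_*\le c$. Then there is $h\in V$ with $\|h\|_*\le C\|x\|_*$ and $\|h\|_V<1$ such that*
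$$P(\Phi(\theta+h)-\Phi(\theta))+P^\perp h=x .$$

*Proof.* Starting from $h=0$, solve the finite-dimensional differential equation defined by
$$P^\perp\dot h=P^\perp x,\qquad P\Phi'(\theta+h)\dot h=Px .$$
As long as $\|h\|_V<1$, (8) gives $\|\dot h\|\le C\|x\|$. Since $\dot h-x\in\Theta_k$, (4) then gives $\|\dot h\|_*\le C\|x\|_*$. Thus $\|h\|_V\le C\varepsilon\|x\|_*\le1/2$ up to time one, and the solution at time one has the required properties. ∎

### 8.2 Theorem 1

We may assume that $\varepsilon R$ is below a small constant, since the claim is trivial otherwise. Note that $R^2\ge p\ge k\ge1$.

#### Localizing the posterior

Define
$$\chi(\theta)=P(\Phi(\theta)-\Phi(\hat\theta))+P^\perp(\theta-\hat\theta).$$
Let $\nu$ be the centered Gaussian on $\Theta$ with precision form
$$\|x\|_\nu^2=C_0^{-2}\|\bar KPx\|^2+\|\Lambda P^\perp x\|^2\ge c|x|^2 .$$

**Lemma 2.** *For every Borel set $B\subset\Theta$,*
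$$\pi_M(\chi\in B)\le e^{CR^2}\nu(B)^{1/2}.$$
*Moreover, $\pi_M(\|\theta-\hat\theta\|_*>CR)\le e^{-R^2}$.*

*Proof.* For $\theta\in\Theta\cap B_M$ write $h=\theta-\hat\theta$, $u=\Phi(\theta)-\Phi(\hat\theta)$ and $x=\chi(\theta)$. By (2), $\chi$ is injective on this set and $\|h\|\le C\|x\|$. Since $h-x\in\Theta_k$, also $\|h\|_*\le C\|x\|_*$. The Jacobian of $\chi$ is block triangular, and its determinant has modulus in $[C_0^{-k},C_0^k]$.

Stationarity of $\hat\theta$ gives
$$U(\theta)-U(\hat\theta)=\tfrac12\|Ku\|^2+\tfrac12\|\Lambda h\|^2+\langle\hat\mu,u-\Phi'(\hat\theta)h\rangle .$$
The last term is at most $CR\|x\|_*$ in absolute value. By Assumption 1,
$$-CR\|x\|_*\le U(\theta)-U(\hat\theta)-\tfrac12\|x\|_\nu^2\le C\big(\|\bar KPx\|^2+\|x\|_*^2+R\|x\|_*\big).$$

The law of $\chi$ under $\pi_M$ has $\nu$-density proportional to
$$f(x)=\frac{\exp\big(U(\hat\theta)-U(\theta)+\tfrac12\|x\|_\nu^2\big)}{|\det\chi'(\theta)|}$$
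on $\chi(\Theta\cap B_M)$, and we set $f=0$ elsewhere. We have $f\le e^{Ck+CR\|x\|_*}$, so (5) gives $\|f\|_{L^2(\nu)}\le e^{CR^2}$.

By Markov's inequality, the set $\{\|\bar KPx\|^2+\|x\|_*^2\le Cp\}$ has $\nu$-measure at least $1/2$. It lies in $\chi(\Theta\cap B_M)$ by Lemma 1, and $f\ge e^{-CR^2}$ on it. Thus $\int f\,d\nu\ge e^{-CR^2}$, and Cauchy–Schwarz proves the first claim. The second follows from the first and the tail bound in (5). ∎

#### Uniform bounds on the connection

For $\theta\in\Theta$ with $\|\theta\|_V<M$, let $A=\Phi'(\theta):\Theta\to H$ and $Q=K^*K$. Adjoints are taken with respect to $\|\cdot\|$. Define
$$\Sigma=(A^*QA+\Lambda^2)^{-1},\qquad T=\Sigma A^*Q,\qquad S=Q-QAT .$$
The metric is the pullback of a flat metric under $\theta\mapsto(K\Phi(\theta),\Lambda\theta)$. Its geodesic equation is therefore
$$\ddot\theta=-T\,\Phi''(\theta)[\dot\theta,\dot\theta].\tag{9}$$

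Write $d_h$ for differentiation in $\theta$ along $h$, and $A_h=d_hA$. On $\Theta\oplus H$, with the norm $\|\cdot\|$, define
$$\mathcal R=\begin{pmatrix}\lambda^2\Sigma&T\\T^*&-\lambda^{-2}S\end{pmatrix},\qquad\mathcal B_h=\begin{pmatrix}0&A_h^*\\A_h&0\end{pmatrix}.$$
Let $\mathcal R_1=(\lambda^2\Sigma,\ T)$ be the first row of $\mathcal R$. The next lemma combines a saddle-point estimate in the spirit of Brezzi (1974) with a differentiation formula from which $K$ is absent.

**Lemma 3.** *We have $\|\mathcal R\|\le C$ and $d_h\mathcal R=-\mathcal R\mathcal B_h\mathcal R$. As a map into $(\Theta,|\cdot|)$, the row $\mathcal R_1$ has operator norm at most $C\lambda$ and Hilbert–Schmidt norm at most $C\lambda\sqrt p$.*

*Proof.* By (8), $\|\bar\Lambda\Sigma\bar\Lambda\|\le C$, so $|\Sigma x|\le C\|\bar\Lambda^{-1}x\|$. The operator $\bar\Lambda^{-1}$ has norm at most $1/\lambda$ and Hilbert–Schmidt norm at most $\sqrt p/\lambda$. This gives the bounds for $\lambda^2\Sigma$.

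Let $\hat Ke_j=\min(\lambda,\kappa_j)e_j$, so that $\|\hat K\|\le\lambda$ and $\|\hat K\|_{HS}\le\lambda\sqrt p$. For $w\in H$, the vector $g=Tw$ minimizes
$$\|K(Ag-w)\|^2+\|\Lambda g\|^2,$$
and the minimum equals $\langle w,Sw\rangle$. Compare with the vector $\tilde g\in\Theta_k$ that solves $PA\tilde g=Pw$. It satisfies $\|\tilde g\|\le C\|Pw\|$, and $A\tilde g-w$ lies in the range of $P^\perp$. Hence
$$0\le\langle w,Sw\rangle\le C\big(\lambda^2\|\tilde g\|^2+\|\bar KP^\perp w\|^2\big)\le C\|\hat Kw\|^2 .$$
By (8) and (6),
$$\lambda\|g\|\le C\big(\|K(Ag-w)\|+\lambda\|Pw\|+\|\Lambda g\|\big)\le C\|\hat Kw\| .$$
Thus $|Tw|\le C\|\hat Kw\|$ and $\|S\|\le C\lambda^2$, which completes the norm bounds.

Finally, direct differentiation gives
$$d_h\Sigma=-\Sigma A_h^*T^*-TA_h\Sigma,\qquad d_hT=\Sigma A_h^*S-TA_hT,\qquad d_hS=-SA_hT-T^*A_h^*S .$$
These are the blocks of the claimed identity. ∎

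Differentiating once more,
$$d_hd_{\tilde h}\mathcal R=\mathcal R\big(\mathcal B_h\mathcal R\mathcal B_{\tilde h}+\mathcal B_{\tilde h}\mathcal R\mathcal B_h-d_h\mathcal B_{\tilde h}\big)\mathcal R .$$
So (1) implies
$$d_h\mathcal R_1=\mathcal R_1\,O(\|h\|_V),\qquad d_hd_{\tilde h}\mathcal R_1=\mathcal R_1\,O(\|h\|_V\|\tilde h\|_V),\tag{10}$$
where $O(t)$ denotes an operator on $\Theta\oplus H$ of norm at most $Ct$.

#### The exponential map

Write $\mathcal E=\operatorname{Exp}_{\hat\theta}$. Let $r=C_1R$ and $\Omega=\{v\in\Theta:\|v\|_*\le r\}$. By Lemma 2, (5) and (8), we can fix $C_1\ge1$, depending only on $C_0$, such that
$$\pi_M(\|\theta-\hat\theta\|_*>r/2)\le e^{-R^2},\qquad\gamma(\Omega^c)\le e^{-R^2}.\tag{11}$$
Put $\delta=\varepsilon r$, which we may assume small. Write $\partial_w$ for differentiation in the initial velocity $v$ along $w$.

**Lemma 4.** *For $v\in\Omega$ and $t\in[0,1]$, the geodesic $\theta_t=\mathcal E(tv)$ satisfies*
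$$\|\dot\theta_t\|_*\le2r,\qquad\|\dot\theta_t\|_V\le2\|v\|_V,\qquad|\partial_w\theta_t|+|\partial_w\dot\theta_t|\le C|w| .$$
*The map $\mathcal E$ is a diffeomorphism from $\Omega$ onto a subset of $B_M$ that contains $\{\theta\in\Theta:\|\theta-\hat\theta\|_*\le r/2\}$. On $\Omega$,*
$$|\partial_w\log\det\mathcal E'(v)|\le C\varepsilon\sqrt p\,|w| .$$

*Proof.* Write (9) as $\ddot\theta=a(\theta,\dot\theta)$, where
$$a=-\mathcal R_1\psi,\qquad\psi=\big(0,\Phi''(\theta)[\dot\theta,\dot\theta]\big).$$
Work in the region $\|\theta-\hat\theta\|_V<1$, $\|\dot\theta\|_*\le2r$. There $\|\dot\theta\|_V\le2\delta\le1$ and $\lambda\|\dot\theta\|\le2r$.

Let $\xi,\tilde\xi$ be increments of $(\theta,\dot\theta)$, with the norms of the two components summed. By (1) and the symmetry of derivatives,
$$\begin{aligned}
\|\psi\|&\le C\|\dot\theta\|\,\|\dot\theta\|_V,\\
\|\psi'[\xi]\|&\le C\min\big(\|\dot\theta\|\,\|\xi\|_V,\ \|\dot\theta\|_V\|\xi\|\big),\\
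\|\psi''[\xi,\tilde\xi]\|&\le C\|\xi\|\,\|\tilde\xi\|_V .
\end{aligned}\tag{12}$$
Lemma 3, (10) and the product rule now give
$$|a|\le Cr\|\dot\theta\|_V,\qquad|a'[\xi]|\le Cr\|\xi\|_V,\qquad a''[\xi,\tilde\xi]=\mathcal R_1\beta(\xi,\tilde\xi),\tag{13}$$
where $\beta$ is bilinear and
$$\lambda\|\beta(\xi,\tilde\xi)\|\le C\big(\lambda\|\xi\|+r\|\xi\|_V\big)\|\tilde\xi\|_V\le C|\xi|\,\|\tilde\xi\|_V .\tag{14}$$

By (4) and (13), $a$ is bounded by $C\delta$ times $\dot\theta$, and $a'$ has norm at most $C\delta$. This holds in each of the three norms $\|\cdot\|_V$, $\|\cdot\|_*$ and $|\cdot|$. Grönwall's inequality therefore keeps the geodesic in the region and gives the two bounds on $\dot\theta_t$.

The variation $\xi^w=\partial_w(\theta_t,\dot\theta_t)$ starts at $(0,w)$ and solves the linearized equation. In each of the three norms, it is bounded by $C$ times $w$, and $\mathcal E'(v)-I$ has norm at most $C\delta\le1/2$. Hence $\mathcal E$ is injective on the convex set $\Omega$, with positive Jacobian determinant. If $\|h\|_*\le r/2$, then $v\mapsto v-\mathcal E(v)+\hat\theta+h$ is a contraction of $\Omega$ into itself. Its fixed point is a preimage of $\hat\theta+h$.

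For the determinant, fix $w$ and consider the operator $Z_t:h\mapsto\partial_w\partial_h\theta_t$ on $(\Theta,|\cdot|)$. It satisfies
$$\ddot Z=a'\circ(Z,\dot Z)+\mathcal R_1B_t,\qquad Z_0=\dot Z_0=0,$$
where $B_th=\beta(\xi^w,\xi^h)$. By (14), $\|B_th\|\le C|w|\,\|h\|_V/\lambda$. Since $\zeta$ is standard Gaussian for $|\cdot|$,
$$\|B_t\|_{HS}^2=\mathbb E\|B_t\zeta\|^2\le C|w|^2\varepsilon^2/\lambda^2 .$$
The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms. By Lemma 3, $\mathcal R_1B_t$ thus has nuclear norm at most $C\varepsilon\sqrt p\,|w|$. Grönwall's inequality in the nuclear norm gives the same bound for $Z_1$. The claim follows from
$$\partial_w\log\det\mathcal E'=\operatorname{tr}\big((\mathcal E')^{-1}Z_1\big).\qquad∎$$

#### The log-posterior along geodesics

**Lemma 5.** *The function $\Psi(v)=U(\mathcal E(v))-U(\hat\theta)-\tfrac12G_{\hat\theta}(v,v)$ satisfies*
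$$|\partial_w\Psi(v)|\le Cr\|v\|_V|w|\qquad(v\in\Omega).$$

*Proof.* Define the fields
$$\rho=Q\Phi(\theta)-y,\qquad g=\Sigma\nabla U,\qquad\mu=\rho-QAg=\rho-T^*\nabla U .$$
At $\hat\theta$ we have $g=0$ and $\mu=\hat\mu$. Since $\nabla U=A^*\rho+\Lambda^2\theta$, we have $d_h\nabla U=\Sigma^{-1}h+A_h^*\rho$. Together with (9), this gives
$$\frac{d^2}{dt^2}U(\theta_t)=G_{\theta_t}(\dot\theta,\dot\theta)+\langle\mu,\Phi''[\dot\theta,\dot\theta]\rangle .$$
Geodesics have constant speed and $\nabla U(\hat\theta)=0$, so
$$\Psi(v)=\int_0^1(1-t)\,\big\langle\mu(\theta_t),\Phi''(\theta_t)[\dot\theta_t,\dot\theta_t]\big\rangle\,dt.\tag{15}$$

The formula for $d_h\Sigma$ gives
$$d_hg=h+\Sigma A_h^*\mu-TA_hg .$$
Substituting this into $d_h\mu=QAh-QA_hg-QA\,d_hg$ gives
$$d_h\mu=-SA_hg-T^*A_h^*\mu .$$
For $\omega=(g,-\lambda^{-2}\mu)$, the two identities read
$$d_h\omega=(h,0)-\mathcal R\mathcal B_h\omega .$$

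Along the geodesic, $\|\dot\omega\|\le2r/\lambda+C\delta\|\omega\|$, and initially $\|\omega\|\le R/\lambda$. Hence $\|\omega\|\le Cr/\lambda$. Taking second components,
$$\|\mu\|\le C\lambda r,\qquad\|d_h\mu\|\le C\lambda r\|h\|_V .$$
Differentiate (15), and apply (12), (4) and Lemma 4:
$$|\partial_w\Psi|\le C\lambda r\,\varepsilon|w|\cdot\frac r\lambda\|v\|_V+C\lambda r\cdot\|v\|_V\frac{|w|}\lambda=C(\delta+1)\,r\|v\|_V|w| .\qquad∎$$

#### Conclusion of the proof

Let $\gamma_\Omega=\gamma(\cdot\mid\Omega)$. Let $\tilde\pi$ be the pullback of $\pi_M(\cdot\mid\mathcal E(\Omega))$ to $\Omega$. By Lemma 4,
$$d\tilde\pi\propto e^{-L}d\gamma_\Omega,\qquad L=\Psi-\log\det\mathcal E' .$$
Lemmas 4 and 5, together with (8), show that
$$\|G_{\hat\theta}^{-1/2}\nabla L(v)\|\le C\delta\,(1+\|v\|_V/\varepsilon).$$

We finish with a log-Sobolev argument, as Kasprzak et al. (2025) do for ELA. A Gaussian conditioned on a convex set satisfies the Gaussian log-Sobolev inequality (Bobkov and Ledoux, 2000). For $\mathrm{KL}=\mathrm{KL}(\tilde\pi\,\|\,\gamma_\Omega)$, which is finite because $\Omega$ is compact, this gives
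$$\mathrm{KL}\le\tfrac12\,\mathbb E_{\tilde\pi}\|G_{\hat\theta}^{-1/2}\nabla L\|^2\le C\delta^2\big(1+\mathbb E_{\tilde\pi}\|v\|_V^2/\varepsilon^2\big).$$
The Donsker–Varadhan inequality, (5) and $\gamma(\Omega)\ge1/2$ give
$$c\,\mathbb E_{\tilde\pi}\|v\|_V^2/\varepsilon^2\le\mathrm{KL}+\log4 .$$
Thus $\mathrm{KL}\le C\delta^2(1+\mathrm{KL})$, and so $\mathrm{KL}\le C\delta^2$ for small $\delta$. By Pinsker's inequality and (11),
$$\operatorname{TV}(\pi_M,q)\le\pi_M\big(\mathcal E(\Omega)^c\big)+\operatorname{TV}(\tilde\pi,\gamma_\Omega)+\gamma(\Omega^c)\le C\delta+2e^{-R^2}.\qquad∎$$

### 8.3 Theorem 2

Write $y=Q\Phi(\theta_0)+\eta$ with $\eta=K^*W$. The coordinate $\eta_j$ has variance at most $C_0^2\kappa_j^2$. Therefore
$$Z^2:=\sum_{j\le k}\frac{\eta_j^2}{\kappa_j^2}+\sum_{j>k}\frac{\eta_j^2}{\lambda^2}$$
satisfies $\mathbb EZ^2\le Cp$. Also $|\langle\eta,u\rangle|\le Z(\|\bar KPu\|+\lambda\|u\|)$ for all $u\in H$.

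Let $b=b(\theta_0)$. We show that
$$\operatorname{TV}(\pi_M,q)\le C\varepsilon(\sqrt{\bar p}+b+Z).\tag{16}$$
This is trivial unless $\varepsilon(b+Z)$ is small, which we now assume.

**Locating the mode.** Apply Lemma 1 at $\theta_0$ with $x=-P^\perp\theta_0$. It gives $\bar\theta\in\Theta_k\cap B_M$ with $P\Phi(\bar\theta)=P\Phi(\theta_0)$ and $\|\bar\theta-\theta_0\|_*\le Cb$. By Assumption 1 and (6),
$$\|\Lambda\bar\theta\|+\|K(\Phi(\bar\theta)-\Phi(\theta_0))\|\le Cb .$$
Put $h=\hat\theta-\bar\theta$, $u=\Phi(\hat\theta)-\Phi(\bar\theta)$ and $\Delta^2=\|Ku\|^2+\|\Lambda h\|^2$. By (6) and (7),
$$\begin{aligned}
0\ge U(\hat\theta)-U(\bar\theta)&=\tfrac12\Delta^2+\langle K(\Phi(\bar\theta)-\Phi(\theta_0)),Ku\rangle+\langle\Lambda\bar\theta,\Lambda h\rangle-\langle\eta,u\rangle\\
&\ge\tfrac12\Delta^2-C(b+Z)\Delta .
\end{aligned}$$
Hence $\Delta\le C(b+Z)$, and by (7),
$$\|\hat\theta-\theta_0\|_*+\|\Lambda\hat\theta\|+\|K(\Phi(\hat\theta)-\Phi(\theta_0))\|\le C(b+Z).\tag{17}$$
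In particular $\|\hat\theta\|_V\le M-1$, so $\hat\theta$ is stationary.

**Bounding the residual.** We have $\hat\mu=Q(\Phi(\hat\theta)-\Phi(\theta_0))-\eta$. So (6) and (17) give $\|P^\perp\hat\mu\|\le C\lambda(b+Z)$.

Choose $g\in\Theta_k$ with $P\Phi'(\hat\theta)g=P\hat\mu$, so that $\|g\|\le C\|P\hat\mu\|$. Stationarity says that $\langle\hat\mu,\Phi'(\hat\theta)g\rangle=-\langle\Lambda\hat\theta,\Lambda g\rangle$. Consequently
$$\|P\hat\mu\|^2\le\big(C\|P^\perp\hat\mu\|+\lambda\|\Lambda\hat\theta\|\big)\|g\| ,$$
and $\|\hat\mu\|\le C\lambda(b+Z)$.

Theorem 1 with $R=C(\sqrt{\bar p}+b+Z)$ now gives (16), because $e^{-\bar p}\le\varepsilon$. Taking expectations proves the first claim.

**Averaging over the prior.** If $\theta_0\sim\Pi$, then $\mathbb E\|\Lambda P\theta_0\|^2=k$, and $P^\perp\theta_0$ has the law of $P^\perp\zeta$. Jensen's inequality and (5) give $\mathbb Eb^2\le Cp$. Moreover,
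$$\mathbb E\operatorname{TV}(\pi,\pi_M)=\mathbb E\,\pi(B_M^c)=\Pi(B_M^c).$$
Bounding the distance by one on the event $\|\theta_0\|_V>M-2$ proves the second claim. ∎

### 8.4 Corollary 1

Take $\kappa_j=\alpha_j/\sigma$ and $\lambda=\max(k^s,\kappa_{k+1})$. Then Assumption 1 holds, $k^s\le\lambda\le(k+1)^s$, and $p\asymp k$.

By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $n$ is at most twice its maximum on $Cn$ equispaced points. Split $\zeta$ into the blocks $j\le k$ and $2^lk<j\le2^{l+1}k$, $l\ge0$. The Gaussian maximal inequality then gives
$$\lambda^{-1}\le\varepsilon\le C\sum_{l\ge0}(2^lk)^{1/2-s}\sqrt{\log(2^{l+1}k)}\le Ck^{1/2-s}\sqrt{\log k}.$$
Thus $\bar p\asymp k$. For $\theta_0\in H^s$, Cauchy–Schwarz gives $\varepsilon b(\theta_0)\le C(\varepsilon+k^{1/2-s})\|\theta_0\|_{H^s}$. Part (a) follows from Theorem 2.

The same block estimate shows that $\mathbb E_\Pi\|\theta\|_V^2\le C$ uniformly in $D$. For fixed $M$ and small $\sigma$, Theorem 2 therefore bounds the error in (b) by
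$$C(M)\,k^{1-s}\sqrt{\log k}+C(M-2)^{-2}.$$
This tends to zero if $M$ grows slowly enough. ∎

### 8.5 Theorem 3

The first limit is Corollary 1(a). For the second, Section 8.3 shows that Lemma 2 applies with $R=O_P(\sqrt k)$, and that $\|\hat\theta\|_V\le C\varepsilon R$. It suffices to argue along data sequences for which these statements hold with $R=O(\sqrt k)$.

Write $\Phi_1=\langle\Phi,e_1\rangle$ and $c_1=\Phi_1(\hat\theta)$, and define
$$\mathcal A=\{\theta:\|\theta\|_V\le1,\ |\Phi_1(\theta)-c_1|\le\sqrt\sigma\},\qquad\tau=\sigma^{1/(16m)} .$$
Under $\nu$, the first coordinate has standard deviation $C_0\sigma$. So Lemma 2 gives $\pi(\mathcal A)\to1$.

For the link, put $\ell(\theta)=\theta_{k+1}$. In both models $\ell(\theta-\hat\theta)=\ell(\chi(\theta))$, and $\ell$ has standard deviation at least $(k+1)^{-s-1}$ under $\nu$. Since $\log(1/\tau)\asymp k^2/m\gg k$, Lemma 2 gives
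$$\sup_{t\in\mathbb R}\pi\big(|\ell(\theta)-t|\le\sqrt\tau\big)\le e^{O(k)}\tau^{1/4}\to0.\tag{18}$$

**The link.** Let $\tilde q$ be Gaussian. If $\ell$ has standard deviation at most $\tau$ under $\tilde q$, then (18) separates $\tilde q$ from $\pi$.

Otherwise, write a sample from $\tilde q$ as $\theta^\perp+tw$. Here $t$ is standard normal and independent of $\theta^\perp$, and $\|w\|\ge|\ell(w)|>\tau$. On the interval of $t$ where $\|\theta^\perp+tw\|_V\le1$,
$$\frac{d^2}{dt^2}\Phi_1(\theta^\perp+tw)=\int_{\mathbb T}e^{\theta^\perp+tw}w^2\ge e^{-1}\tau^2 .$$
A function with this convexity is within $\sqrt\sigma$ of a given value on a set of length at most $C\sigma^{1/4}/\tau$. Hence $\tilde q(\mathcal A)\le C\sigma^{3/16}\to0$.

**The shear.** Suppose that along a sequence $\sigma\to0$ there are laws $\tilde q\in\mathcal P_m$ of $F(z)$ for which the measure $\min(\pi,\tilde q)$ has mass at least a fixed $\varrho>0$. By $\pi(\mathcal A)\to1$ and (18), the event
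$$\theta,\tilde\theta\in\mathcal A,\qquad|\ell(\theta)-\ell(\tilde\theta)|\ge\tau\tag{19}$$
eventually has probability at least $\varrho^2/2$ for two independent draws from $\tilde q$.

Let $z,\tilde z$ be independent standard Gaussians, and put $z_t=z\cos t+\tilde z\sin t$. For each $t$, the vectors $z_t$ and $z_{t+\pi/2}$ are again independent standard Gaussians. By Fubini's theorem, we can fix $z,\tilde z$ such that $(F(z_t),F(z_{t+\pi/2}))$ satisfies (19) on a set $I\subset\mathbb T$ of normalized measure $|I|\ge\varrho^2/2$.

Consider the trigonometric polynomials
$$b(t)=2+\ell(F(z_t)),\qquad f(t)=1-\big(c_1-F_1(z_t)\big)\,b(t),$$
of degrees at most $m$ and $2m$. On $\mathcal A$ we have $|\ell|\le1$, so $\Phi_1(\theta)=\theta_1+1/(2+\ell(\theta))$. Thus $|f|\le3\sqrt\sigma$ on $I$.

The Turán–Nazarov inequality (Nazarov, 1993) states that
$$\sum_{|j|\le n}|f_j|\le(C/|I|)^{2n}\sup_{t\in I}\Big|\sum_{|j|\le n}f_je^{ijt}\Big|,$$
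with an absolute constant $C$. Regard $b$ and $f$ as Laurent polynomials in $e^{it}$. At any nonzero complex root $\xi$ of $b$ we have $f=1$. Therefore
$$1\le3\sqrt\sigma\,(C/\varrho^2)^{4m}\max(|\xi|,|\xi|^{-1})^{2m},$$
which implies
$$\min(|\xi|,|\xi|^{-1})\le\vartheta:=C\varrho^{-4}\tau^4 .$$

There are at most $2m$ such roots. Since eventually $m\le k$ and $\tau\le e^{-k}$, we have $m\vartheta\to0$. Factoring $b$ gives
$$\frac{\max_t|b(t)|}{\min_t|b(t)|}\le\Big(\frac{1+\vartheta}{1-\vartheta}\Big)^{2m}\le1+Cm\vartheta .$$
By (19), however, $b$ takes two values in $[1,3]$ that differ by at least $\tau$. Thus $\tau\le Cm\varrho^{-4}\tau^4$, which is false for small $\sigma$. ∎
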